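\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\nat}{\natural}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Short Convergence Proof for Blind Demixing\\ via Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind demixing allows a receiver to separate the messages of several users without estimating their channels, which makes it attractive for low-latency communication. Dong, Yang and Shi showed that Riemannian gradient descent with spectral initialization solves this problem at a linear rate, with no regularization. Their proof rests on a long analysis of restricted strong convexity and of optimally aligned auxiliary trajectories. In this paper, a short and self-contained proof is given. Specifically, we show that near the ground truth a gradient step is a small Lipschitz perturbation of one fixed nonexpansive linear map. This estimate yields the convergence rate, and it allows the leave-one-out trajectories to be compared in plain Euclidean distance, with no alignment. One further inequality keeps the channel estimates incoherent, both at initialization and at every step. The argument also gives a slightly stronger theorem: the step size may be constant, the rate does not depend on the condition number, and the sample size has two fewer logarithmic factors.
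\end{abstract}

\section{Introduction}
Low-latency wireless services rely on short packets, in which the pilot symbols can take more room than the payload. \emph{Blind demixing} removes this overhead. The base station observes a sum of $s$ convolutions, each of an unknown message with an unknown channel, and recovers all of them from this one vector \cite{LS17}.

The resulting least-squares problem is non-convex. Nevertheless, the main theorem of Dong, Yang and Shi \cite[Theorem 1]{DYS} states that Riemannian gradient descent converges linearly to the ground truth from a spectral initial point. The difficulty is that the objective is well behaved only at \emph{incoherent} points, which are not too correlated with any measurement vector, and nothing in the algorithm enforces incoherence. The proof in \cite{DYS} consists of three lemmas, whose proofs are referred to seven lemmas of \cite{DS18}. Those in turn adapt the blind deconvolution analysis of Ma, Wang, Chi and Chen \cite{MWCC}.

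In this paper, we prove the theorem directly. Besides basic linear algebra, we use only three textbook concentration inequalities.

\subsection{Related Works}
\subsubsection{Convex Optimization Approach}
Ahmed, Recht and Romberg \cite{ARR} solved the single-user problem by lifting and nuclear norm minimization. The method was extended to several users in \cite{LS17}, and a sample size nearly linear in $s$ was obtained in \cite{JKS}. These works show that the measurements are nearly isometric on the tangent space at the ground truth. We use this property too, and reprove it in Lemma \ref{L:design}(c).

\subsubsection{Non-Convex Optimization Paradigms}
One line of work enforces incoherence, either by a penalty \cite{LS19,HH} or by a constraint \cite{PE}. It therefore does not cover the algorithm of \cite{DYS}. A second line, started in \cite{MWCC}, proves that incoherence persists by itself, by comparing the iterates with \emph{leave-one-out} iterates computed without one measurement. It has been extended to demixing \cite{DS18}, to random initialization \cite{DS19} and to noisy data \cite{CFWY}. A recent framework for general low-rank models \cite{CX} also proceeds through local strong convexity and optimal alignment.

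The works closest to ours are \cite{MWCC} and \cite{DS18}. From them we take the leave-one-out sequences, the idea of a region of incoherence and contraction, and the logarithmic bound on the row sums of the Fourier kernel. Our comparison of two trajectories is the growth recursion familiar from algorithmic stability \cite{HRS}.

\subsection{Contributions}
The proof is simpler than the existing one in three respects.
\begin{enumerate}
\item One linearization estimate (Lemma \ref{L:lin}) replaces the restricted strong convexity and smoothness of the Hessian. No Hessian is computed, and no alignment parameters are tracked along any trajectory.
\item One averaging inequality (Lemma \ref{L:avg}) gives the incoherence of the channel estimates, for the initial point and for all later iterates. It involves no auxiliary sequence.
\item Randomness is used once (Lemma \ref{L:design}). The induction is deterministic and covers all $t\ge0$.
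\end{enumerate}

\subsection{Organization and Notations}
Section \ref{S:model} describes the model and the algorithm, Section \ref{S:ing} collects the algebraic ingredients, Section \ref{S:main} states the theorem, and Section \ref{S:concl} concludes. The two appendices contain the complete proof.

We write $A^*$, $A^\top$ and $\bar A$ for the adjoint, the transpose and the entrywise conjugate. The Euclidean and spectral norms are both denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For $Z\in\C^{L\times s}$, the column vector $Z_j\in\C^s$ lists the entries of row $j$, and $\|Z\|_{2,\infty}=\max_j\|Z_j\|$. The index $k$ runs over users, and $j,m,p$ run over measurements. The constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the exponent $\gamma$ of Theorem \ref{T:main}. For vectors and matrices, $O(\cdot)$ refers to the norm.

\section{System Model and Problem Formulation}\label{S:model}
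\subsection{System Model}
User $k\in\{1,\dots,s\}$ sends a fixed message $x_k^\nat\in\C^N$ over a fixed channel $h_k^\nat\in\C^K$. In the Fourier domain, the noiseless observations are
\begin{equation}\label{model}
y_j=\sum_{k=1}^s(b_j^*h_k^\nat)(c_{kj}^*x_k^\nat),\qquad j=1,\dots,L,
\end{equation}
where $L>n:=\max\{K,N\}$. The $b_j^*$ are the rows of the matrix $B$ formed by the first $K$ columns of the unitary $L\times L$ Fourier matrix. The $c_{kj}^*$ are the rows of the encoding matrix $C_k\in\C^{L\times N}$. We put $\ell=\log L$.

As in \cite{DYS}, we normalize so that $\|x_k^\nat\|^2=\|h_k^\nat\|^2=:\sigma_k>0$ and $\max_k\sigma_k=1$. The condition number and the incoherence parameter are
\[
\kappa=\frac1{\min_k\sigma_k},\qquad
\mu=\sqrt L\,\max_{j,k}\frac{|b_j^*h_k^\nat|}{\|h_k^\nat\|}\ge1 .
\]

\subsection{Riemannian Gradient Descent}
Write $w_k=(x_k,h_k)$ and $v=(w_1,\dots,w_s)$. The objective is $f(v)=\|r(v)\|^2$, with residuals
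\[
r_j(v)=\sum_{k}(b_j^*h_k)(c_{kj}^*x_k)-y_j .
\]
The spectral initialization chooses $w_k^0$ with $\|x_k^0\|=\|h_k^0\|$ such that $h_k^0x_k^{0\top}$ is a best rank-one approximation of
\[
Y_k=\sum_jy_jb_jc_{kj}^\top .
\]
The Riemannian gradient step, in the explicit form of \cite[Appendix B]{DYS}, is
\begin{equation}\label{update}
w_k^{t+1}=w_k^t-\frac{\alpha}{\|w_k^t\|^2}\,\frac{\partial f}{\partial\bar w_k}(v^t),\qquad k=1,\dots,s .
\end{equation}
In \cite{DYS}, the spectral matrix and the distance are written for $h_kx_k^*$ rather than $h_kx_k^\top$. Conjugating $x_k$ and $c_{kj}$ converts one convention into the other and preserves the Gaussian law of the $c_{kj}$.

\subsection{Problem Analysis}
The objective is invariant under $(x_k,h_k)\mapsto(\psi_kx_k,h_k/\psi_k)$, so the step \eqref{update} is not a contraction. The analyses in \cite{MWCC,DS18} restore contraction by rescaling the iterates optimally. Each iterate is aligned with the ground truth, and each leave-one-out iterate with the true iterate. The scalings change with $t$, so their drift must be bounded, and strong convexity must be proved with diagonal weights that absorb it.

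We avoid this by not asking two trajectories to contract. After $O(\ell/\alpha)$ steps the iterates have essentially stopped moving. It is therefore enough that one step expands distances by a factor of at most $1+\alpha/\ell$, and this holds in \emph{every} direction, including the scaling directions.

\section{Optimization Related Ingredients}\label{S:ing}
In this section and in the appendices, we divide $w_k$ and $w_k^\nat$ by $\sqrt{\sigma_k}$ and keep their names. Thus $x_k^\nat$ and $h_k^\nat$ are unit vectors, and $w_k^0$ is computed from $M_k=Y_k/\sigma_k$.

\subsection{Residual and Gradient}
Define two $L\times s$ matrices and $L$ vectors by
\[
U_{jk}(v)=b_j^*h_k,\qquad V_{jk}(v)=c_{kj}^*x_k,\qquad
g_j(v)=\big(\overline{U_{jk}(v)}\,c_{kj},\ \overline{V_{jk}(v)}\,b_j\big)_{k=1}^s .
\]
We abbreviate $U^\nat=U(v^\nat)$ and $U^t=U(v^t)$, and likewise for $V$. Let $J(v)$ be the matrix with rows $g_j(v)^*$, so that
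\begin{equation}\label{J}
(J(v)\zeta)_j=U_j(v)^\top V_j(\zeta)+V_j(v)^\top U_j(\zeta).
\end{equation}
The maps $U$, $V$ and $J$ are linear in $v$, and $\|U(v)\|_F\le\|v\|$. Block $k$ of $J(v)^*q$ is $\big(C_k^*\diag(q)\overline{Bh_k},\,B^*\diag(q)\overline{C_kx_k}\big)$, and hence
\begin{equation}\label{adjoint}
\|J(v)^*q\|\le\|v\|\max_k\|\diag(q)C_k\| .
\end{equation}

Let $\Sigma=\diag(\sigma_k)$ and $W(v)=\diag(\|w_k\|^2)$. These matrices act on $\C^s$, and also blockwise on $v$. Then $y_j=V_j^{\nat\top}\Sigma U_j^\nat$ and $r_j(v)=V_j(v)^\top\Sigma U_j(v)-y_j$. Since $r$ is quadratic,
\begin{equation}\label{secant}
r(v)-r(v')=J\big(\tfrac{v+v'}2\big)\Sigma(v-v').
\end{equation}
The step \eqref{update} becomes
\begin{equation}\label{F}
v^{t+1}=v^t-\alpha F(v^t),\qquad F(v)=W(v)^{-1}\Sigma^{-1}J(v)^*r(v).
\end{equation}

\subsection{Solution Set and Model Matrix}
The map $F$ vanishes on the closed set
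\[
\cS=\big\{(\psi_kx_k^\nat,\,h_k^\nat/\psi_k)_{k=1}^s:\ \psi_k\in\C\setminus\{0\}\big\}.
\]
Let $d(v)$ be the Euclidean distance from $v$ to $\cS$. For independent standard complex Gaussian $c_{kj}$, the identity $B^*B=I$ gives $\E\,J(v^\nat)^*J(v^\nat)=2H$, where $H$ is block diagonal with blocks
\[
H_k=\frac12\begin{bmatrix}I&x_k^\nat h_k^{\nat*}\\ h_k^\nat x_k^{\nat*}&I\end{bmatrix}.
\]
The block $H_k$ has eigenvalue $0$ on $(x_k^\nat,-h_k^\nat)$, eigenvalue $1$ on $(x_k^\nat,h_k^\nat)$, and eigenvalue $1/2$ on the orthogonal complement of these two vectors. In particular, $\|I-\alpha H\|\le1$ for $0\le\alpha\le1$. Also, $H$ commutes with $\Sigma$.

\subsection{Fourier Kernel}
The orthogonal projector $P=BB^*$ has entries $P_{mj}=b_m^*b_j$ and satisfies $PU(v)=U(v)$. Let $|m-j|_L$ denote distance modulo $L$. For $m\ne j$, summing a geometric series gives $|P_{mj}|\le1/(L\sin(\pi|m-j|_L/L))\le1/(2|m-j|_L)$. Together with $P_{mm}=K/L$, this yields
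\begin{equation}\label{kernel}
|P_{mj}|\le\frac1{1+|m-j|_L},\qquad \sum_j|P_{mj}|\lesssim\ell,\qquad \sum_j|P_{mj}|^2=\|b_m\|^2=\frac KL .
\end{equation}

\section{Main Results}\label{S:main}
Following \cite{DYS}, the error is measured up to the scaling ambiguity by
\[
\dist^2(v,v^\nat)=\sum_{k=1}^s\ \inf_{\psi\ne0}
\frac{\|\psi x_k-x_k^\nat\|^2+\|h_k/\psi-h_k^\nat\|^2}{\|x_k^\nat\|^2+\|h_k^\nat\|^2}.
\]
The rescaling of Section \ref{S:ing} does not change this quantity.

\begin{theorem}\label{T:main}
For every $\gamma>0$ there is a constant $C$ with the following property. Let the $c_{kj}$ be independent with law $\mathcal N(0,\frac12I_N)+\mathrm i\,\mathcal N(0,\frac12I_N)$, let $1/L\le\alpha\le1$, and let
\begin{equation}\label{sample}
L\ge C\mu^2s^2\kappa^4\max\{K,N\}\log^6L .
\end{equation}
Then, with probability at least $1-L^{-\gamma}$, the spectrally initialized iterates \eqref{update} satisfy
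\[
\dist(v^t,v^\nat)\le\Big(1-\frac\alpha4\Big)^t\frac1{\log^2L}\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{A:proof}. It uses the bounds of Appendix \ref{A:conc}.
\end{proof}

Theorem \ref{T:main} contains \cite[Theorem 1]{DYS}. That result assumes \eqref{sample} with $\log^8L$ and takes $\alpha\asymp s^{-1}$. It gives the slower rate $1-\alpha/(16\kappa)$ and has an additional term $c_1Le^{-c_2K}$ in the failure probability.

\begin{remark}
The constants in $\alpha\asymp s^{-1}$ are not specified in \cite{DYS}. Any lower constant is admissible here, because $L\ge Cs^2$ with $C$ large. Some cap on the upper constant is implicit, since $I-\alpha H$ is expanding for $\alpha>2$, and we allow every $\alpha\le1$. The step printed in \cite[Algorithm 1]{DYS} is half of the step \eqref{update} analyzed in that paper's appendix. For the halved step, Theorem \ref{T:main} gives the rate $1-\alpha/8\le1-\alpha/(16\kappa)$, so both versions are covered.
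\end{remark}

\section{Conclusion and Future Work}\label{S:concl}
We derived the linear convergence of Riemannian gradient descent for blind demixing from a linearization estimate and an averaging inequality. Leave-one-out sequences are still used, but only to bound $c_{kj}^*(x_k^t-x_k^\nat)$, and without alignment. The sample size remains quadratic in $s$. It would be interesting to know whether this algorithm converges with the nearly linear sample size of the convex method \cite{JKS}.

\appendices
\section{Concentration and Perturbation Bounds}\label{A:conc}
Let $c_0>0$ be a sufficiently small constant, depending only on $\gamma$. Hidden constants never depend on $c_0$, so $X\lesssim c_0Y$ implies $X\le Y$. Put
\[
\nu=\mu\sqrt{\frac sL},\qquad
\delta=\frac{c_0}{\kappa\ell^2},\qquad
\rho=\frac{c_0\delta}{\sqrt\ell},\qquad
\eta=\frac\rho{\sqrt n},\qquad
T=\Big\lceil\frac{4\ell}\alpha\Big\rceil .
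\]
With $C=c_0^{-6}$, condition \eqref{sample} forces $L$ to be large, and it is equivalent to
\begin{equation}\label{S}
\kappa\nu\sqrt{sn\ell}\le c_0\rho .
\end{equation}
Note also that $\|U^\nat\|_{2,\infty}\le\nu$, $\rho\ell^2\le1$ and $\alpha T\le5\ell$.

For $|\psi|=1$, the map $(x_k,h_k)\mapsto(\psi x_k,h_k/\psi)$ commutes with the iteration and preserves $\dist$. We may therefore assume that $x_k^{\nat*}x_k^0\ge0$ for all $k$.

The \emph{leave-one-out sequence} $v^{t,m}$ is produced by the same algorithm, with the same choice of initial phases, after $c_{1m},\dots,c_{sm}$ and $y_m$ are replaced by zero. To have it always defined, we break ties by a fixed measurable rule and leave zero blocks unchanged. This sequence is independent of $(c_{km})_k$.

We use the following standard inequalities, valid for all $u>0$.
\begin{itemize}
\item[(F1)] An $a\times b$ matrix with independent standard complex Gaussian entries has norm $O(\sqrt a+\sqrt b+u)$ with probability at least $1-4e^{-u^2}$. This is \cite[Theorem 4.4.5]{V}, applied to the real and imaginary parts.
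\item[(F2)] If the $X_j$ are independent, real and centered, with subexponential norms $O(1)$, and $q$ is a fixed real vector, then $|\sum_jq_jX_j|\lesssim\sqrt u\|q\|+u\|q\|_\infty$ with probability at least $1-2e^{-u}$ \cite[Theorem 2.8.2]{V}.
\item[(F3)] If the $X_j$ are independent centered Hermitian $D\times D$ matrices with $\|X_j\|\le R$, then $\|\sum_jX_j\|\lesssim\sqrt u\,\|\sum_j\E X_j^2\|^{1/2}+uR$ with probability at least $1-2De^{-u}$ \cite[Theorem 1.4]{Tropp}.
\end{itemize}

\begin{lemma}\label{L:design}
With probability at least $1-L^{-\gamma}$, the following bounds hold for all $j,m,p,k$.
\begin{itemize}
\item[(a)] $|V_{jk}^\nat|\lesssim\sqrt\ell$, $\ \|c_{kj}\|\lesssim\sqrt{n\ell}$ and $|y_j|\lesssim\nu\sqrt\ell$.
\item[(b)] $\|\diag(q)C_k\|\lesssim\sqrt\ell\,\|q\|+\sqrt n\,\|q\|_\infty$ for every $q\in\C^L$.
\item[(c)] $\|J(v^\nat)^*J(v^\nat)-2H\|\lesssim\nu\sqrt{n\ell}$ and $\|M_k-h_k^\nat x_k^{\nat\top}\|\lesssim\kappa\nu\sqrt{n\ell}$.
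\item[(d)] $\|V^{\nat*}\diag(q)V^\nat-(\sum_jq_j)I\|\lesssim s\ell\|q\|$ for $q=(P_{mj}P_{jp})_j$ and for $q=(|P_{mj}P_{jp}|)_j$.
\item[(e)] $\|V_m(v^{t,m}-v^\nat)\|\lesssim\sqrt\ell\,\|v^{t,m}-v^\nat\|$ for $0\le t\le T$.
\end{itemize}
\end{lemma}
\begin{proof}
We intersect $O(L^4)$ events, each of which fails with probability at most $L^{-\gamma-5}$ if the hidden constants are large enough.

\emph{(a) and (e).} A circularly symmetric Gaussian variable $X$ satisfies $\Pr(|X|^2>u\,\E|X|^2)\le e^{-u}$. Apply this to $V_{jk}^\nat$, to the entries of $c_{kj}$, and to $y_j$, whose variance is at most $\nu^2$. For (e), apply it to $c_{km}^*(x_k^{t,m}-x_k^\nat)$ conditionally on $v^{t,m}$, and sum the squares over $k$.

\emph{(b).} Let $C_{k,\Omega}$ consist of the rows of $C_k$ indexed by $\Omega$. There are at most $L^a$ sets $\Omega$ of size $a$. So (F1), with $u^2$ a large multiple of $|\Omega|\ell$, gives $\|C_{k,\Omega}\|^2\lesssim n+|\Omega|\ell$ for all $\Omega$ at once. With $\Omega(\tau)=\{j:|q_j|^2>\tau\}$,
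\[
\|\diag(q)C_k\|^2=\Big\|\int_0^{\|q\|_\infty^2}C_{k,\Omega(\tau)}^*C_{k,\Omega(\tau)}\,d\tau\Big\|\lesssim n\|q\|_\infty^2+\ell\|q\|^2 .
\]

\emph{(c).} Let $z_1,\dots,z_L$ be independent circularly symmetric Gaussian vectors of dimension at most $L$, with $\E\|z_j\|^2\le a^2\le\ell^{-3}$ and $\|\sum_j\E z_jz_j^*\|\le2$. We first check the usual covariance bound (cf.\ \cite{Rud})
\begin{equation}\label{cov}
\Big\|\sum_j(z_jz_j^*-\E z_jz_j^*)\Big\|\lesssim a\sqrt\ell .
\end{equation}
Replace $z_j$ by zero if $\|z_j\|^2>Aa^2\ell$, where $A$ is a large constant. By the scalar tail bound in each coordinate, this has probability at most $L^{1-A}$. The identity $\E|X|^4=2(\E|X|^2)^2$ and Cauchy--Schwarz give $\E\|z_j\|^2z_jz_j^*\preceq2a^2\E z_jz_j^*$. Hence the truncation changes the total mean by $O(a^2L^{1+(1-A)/2})=O(a^2)$, and the matrix variance in (F3) is at most $4a^2$. So (F3) gives the bound $O(a\sqrt\ell+a^2\ell^2)$, which proves \eqref{cov}.

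For the first claim of (c), take $z_j=g_j(v^\nat)$ and $a^2=2n\nu^2$. For the second, take $z_j=(y_jb_j/\nu,\ \bar c_{kj}/\sqrt L)$ and $a^2=2n/L$. Here both diagonal blocks of $\sum_j\E z_jz_j^*$ are at most $I$, so its norm is at most $2$. The upper right block of $\sum_jz_jz_j^*$ is $\sigma_kM_k/(\nu\sqrt L)$, and $\E M_k=h_k^\nat x_k^{\nat\top}$. In both cases $a^2\le\ell^{-3}$ by \eqref{S}.

\emph{(d).} The entries of $V^\nat$ are independent standard complex Gaussians. By (F2), applied to real and imaginary parts, each entry of the $s\times s$ matrix in (d) is $O(\ell\|q\|)$.
\end{proof}

The next lemma is the Davis--Kahan bound \cite{DK} in our normalization.

\begin{lemma}\label{L:DK}
Let $x^\nat,h^\nat$ be unit vectors, and let $M,M'$ be within a sufficiently small absolute constant of $h^\nat x^{\nat\top}$ in spectral norm. Let $hx^\top$ be the best rank-one approximation of $M$, with $\|h\|=\|x\|$ and $x^{\nat*}x\ge0$. Define $(x',h')$ from $M'$ in the same way. Then
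\[
\|(x,h)-(x',h')\|\lesssim\|(M-M')\bar x\|+\|(M-M')^\top\bar h\| .
\]
\end{lemma}
\begin{proof}
The matrix $D=\left[\begin{smallmatrix}0&M^*\\M&0\end{smallmatrix}\right]$ has top eigenvalue $\lambda=\|x\|^2$, with unit eigenvector $u=(\bar x,h)/\sqrt{2\lambda}$. Define $D',\lambda',u'$ likewise. By Weyl's inequality, $\lambda$ and $\lambda'$ are close to $1$, and all other eigenvalues of $D'$ are below $\lambda-1/2$. Write $u=au'+z$ with $z\perp u'$, and put $\epsilon=\|(D'-D)u\|$. Then
\[
\epsilon^2=\|(D'-\lambda)u\|^2\ge|a|^2|\lambda-\lambda'|^2+\|z\|^2/4 .
\]
Since $\epsilon$ is small, $\|z\|$, $1-|a|$ and $|\lambda-\lambda'|$ are all $O(\epsilon)$.

It remains to fix the phase of $a$. Let $\phi,\phi'\ge0$ be the inner products of $(\bar x^\nat,0)$ with $u,u'$, so that $\phi=a\phi'+O(\epsilon)$. The special case $M=h^\nat x^{\nat\top}$, in which $\phi=1/\sqrt2$, shows that $\phi'\ge1/2$. Thus, for general $M$, the number $a$ is within $O(\epsilon)$ of $\phi/\phi'\ge0$, and so $a=1+O(\epsilon)$. Hence $\|\sqrt{2\lambda}\,u-\sqrt{2\lambda'}\,u'\|\lesssim\epsilon$, which is the claim.
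\end{proof}

\section{Proof of Theorem \ref{T:main}}\label{A:proof}
We work on the event of Lemma \ref{L:design}, and everything below is deterministic. Lemma \ref{L:lin} describes the local geometry, and Lemma \ref{L:contr} derives error contraction from it. Lemma \ref{L:avg} controls the channel estimates, and Lemma \ref{L:init} treats the initial point. An induction then keeps the iterates in the following region.

\begin{definition}
The region of incoherence and contraction is the convex set $\cR=\{v:\|v-v^\nat\|_\diamond\le2\}$, where
\[
\|\zeta\|_\diamond=\max\Big\{\frac{\|\zeta\|}\delta,\ \frac{\|V(\zeta)\|_{2,\infty}}\delta,\ \frac{\|U(\zeta)\|_{2,\infty}}\nu\Big\}.
\]
\end{definition}

Lemma \ref{L:design}(a), $\|b_j\|^2=K/L$ and Cauchy--Schwarz give, for all $\zeta$ and $v$,
\begin{equation}\label{crude}
\|\zeta\|_\diamond\le\|\zeta\|/\eta,\qquad
\|g_j(v)\|\lesssim\sqrt{n\ell}\,\|U_j(v)\|+\sqrt{n/L}\,\|V_j(v)\| .
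\end{equation}
For $v\in\cR$ we have $\|U_j(v)\|\le3\nu$ and $\|V_j(v)\|\lesssim\sqrt{s\ell}$, and so
\begin{equation}\label{rows}
|r_j(v)|\lesssim\nu\sqrt{s\ell},\qquad \|g_j(v)\|\lesssim\nu\sqrt{n\ell}.
\end{equation}
Finally, split $v^t-v^\nat$ at $v^{t,m}$, and use Lemma \ref{L:design}(e) on one part and Lemma \ref{L:design}(a) on the other. For $t\le T$ this gives
\begin{equation}\label{loo}
\|V_m^t-V_m^\nat\|\lesssim\sqrt\ell\,\|v^t-v^\nat\|+\sqrt{n\ell}\,\|v^t-v^{t,m}\|
=c_0\delta\Big(\frac{\|v^t-v^\nat\|}\rho+\frac{\|v^t-v^{t,m}\|}\eta\Big).
\end{equation}

\subsection{Local Geometry and Error Contraction}
\begin{lemma}\label{L:lin}
For all $v,v'\in\cR$,
\[
\|F(v)-F(v')-H(v-v')\|\lesssim\frac{c_0}\ell\,\|v-v'\| .
\]
\end{lemma}
\begin{proof}
Put $q_j=\|U_j(v-v^\nat)\|$, so that $\|q\|\le2\delta$ and $\|q\|_\infty\le2\nu$. By \eqref{J}, Lemma \ref{L:design}(b) and \eqref{S}, every $\zeta$ satisfies
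\[
\|J(v-v^\nat)\zeta\|\le\|\diag(q)V(\zeta)\|_F+2\delta\|U(\zeta)\|_F
\lesssim(\sqrt\ell\,\delta+\sqrt n\,\nu)\|\zeta\|\lesssim\sqrt\ell\,\delta\|\zeta\| .
\]
With Lemma \ref{L:design}(c), it follows that for any two points $v,v''\in\cR$,
\begin{equation}\label{gram}
\|J(v)\|\lesssim1,\qquad\|J(v)^*J(v'')-2H\|\lesssim\sqrt\ell\,\delta .
\end{equation}
Since $r(v^\nat)=0$, \eqref{secant} now gives $\|r(v')\|\lesssim\delta$. By \eqref{rows} and \eqref{S}, also $\sqrt n\|r(v')\|_\infty\lesssim\delta$. Hence \eqref{adjoint} and Lemma \ref{L:design}(b) give $\|J(\zeta)^*r(v')\|\lesssim\sqrt\ell\,\delta\|\zeta\|$ for every $\zeta$.

Take $\zeta=v-v'$ and $G(v)=\Sigma^{-1}J(v)^*r(v)$. By \eqref{secant}, \eqref{gram} and $\Sigma^{-1}H\Sigma=H$,
\[
G(v)-G(v')=\Sigma^{-1}J(v)^*J\big(\tfrac{v+v'}2\big)\Sigma\zeta+\Sigma^{-1}J(\zeta)^*r(v')
=2H\zeta+O(\kappa\sqrt\ell\,\delta\|\zeta\|).
\]
Moreover, $W(v)^{-1}=\frac12I+O(\delta)$, $\|W(v)^{-1}-W(v')^{-1}\|\lesssim\|\zeta\|$ and $\|G(v')\|\lesssim\kappa\delta$. As $F=W^{-1}G$, we obtain $F(v)-F(v')=H\zeta+O(\kappa\sqrt\ell\,\delta\|\zeta\|)$. The lemma follows because $\kappa\sqrt\ell\,\delta\le c_0/\ell$.
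\end{proof}

\begin{lemma}\label{L:contr}
If $v\in\cR$ and $\|v-v^\nat\|\le9\rho$, then
\[
d(v-\alpha F(v))\le(1-\alpha/4)\,d(v),\qquad\|F(v)\|\le2d(v),\qquad\dist(v,v^\nat)\le d(v).
\]
\end{lemma}
\begin{proof}
Let $\hat v\in\cS$ be a nearest point to $v$, with blocks $(\hat x_k,\hat h_k)=(\psi_kx_k^\nat,h_k^\nat/\psi_k)$, and put $\zeta=v-\hat v$. Then $\|\hat v-v^\nat\|\le18\rho$. The components of $\hat v-v^\nat$ are multiples of the $x_k^\nat$ and $h_k^\nat$. So $\|V_j(\hat v-v^\nat)\|\lesssim\sqrt\ell\rho=c_0\delta$ by Lemma \ref{L:design}(a), and $\|U_j(\hat v-v^\nat)\|\le18\rho\nu$. Thus $\hat v\in\cR$. Since $F(\hat v)=0$, Lemma \ref{L:lin} gives $F(v)=H\zeta+O(c_0\|\zeta\|)$, and the second claim follows.

Minimality with respect to $\psi_k$ shows that block $k$ of $\zeta$ is orthogonal to $(\hat x_k,-\hat h_k)$, which is within $18\rho$ of $(x_k^\nat,-h_k^\nat)$. So the orthogonal projector $\Pi$ onto $\ker H$ satisfies $\|\Pi\zeta\|\le18\rho\|\zeta\|$, and $F(v)=(H+\Pi)\zeta+O(c_0\|\zeta\|)$. The eigenvalues of $H+\Pi$ lie in $\{1/2,1\}$. Therefore
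\[
\|v-\alpha F(v)-\hat v\|\le\big(1-\alpha/2+O(c_0\alpha)\big)\|\zeta\|,
\]
which proves the first claim. For the third, take $\psi=1/\psi_k$ in the definition of $\dist$. The denominators there equal $2$, and $1/2\le|\psi_k|^2\le2$.
\end{proof}

\subsection{Incoherence of the Channel Estimates}
The next lemma shows that, when applied to matrices in the range of $P$, the kernel $P$ averages the rank-one matrices $\bar V_jV_j'^\top$ to the identity.

\begin{lemma}\label{L:avg}
Let $V,V',Z\in\C^{L\times s}$ satisfy $\|V-V^\nat\|_{2,\infty}\le\delta$, $\|V'-V^\nat\|_{2,\infty}\le\delta$ and $PZ=Z$. Then, for every $m$,
\[
\Big\|\sum_jP_{mj}\bar V_jV_j'^\top Z_j-Z_m\Big\|\lesssim\frac{c_0}\kappa\,\|Z\|_{2,\infty}.
\]
\end{lemma}
\begin{proof}
Fix $m$ and put $q^p=(P_{mj}P_{jp})_j$. Since $P^2=P$, the entries of $q^p$ sum to $P_{mp}$. Substituting $Z_j=\sum_pP_{jp}Z_p$, we write the vector to be bounded as
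\[
\sum_pE_pZ_p,\qquad E_p=V^*\diag(q^p)V'-P_{mp}I .
\]
Let $\omega_p=\|q^p\|_1+\sqrt{L/K}\,\|q^p\|$ and $Q=\diag(|q^p|)^{1/2}$. By \eqref{S}, $s\ell\sqrt{K/L}\le\delta$, so the errors in Lemma \ref{L:design}(d) are $O(\delta\omega_p)$. Hence
\[
\|V^{\nat*}\diag(q^p)V^\nat-P_{mp}I\|\lesssim\delta\omega_p,\qquad\|QV^\nat\|\lesssim\sqrt{\omega_p}.
\]
Both $Q(V-V^\nat)$ and $Q(V'-V^\nat)$ have Frobenius norm at most $\delta\sqrt{\omega_p}$. Expanding $V$ and $V'$ around $V^\nat$ thus gives $\|E_p\|\lesssim\delta\omega_p$.

As $\delta\ell^2=c_0/\kappa$, it remains to show that $\sum_p\omega_p\lesssim\ell^2$. By \eqref{kernel}, $\sum_p\|q^p\|_1\lesssim\ell^2$. For each $j$, one of $|m-j|_L$ and $|j-p|_L$ is at least $|m-p|_L/2$. So \eqref{kernel} also gives
\[
|q_j^p|\le\frac{2(|P_{mj}|+|P_{jp}|)}{1+|m-p|_L},\qquad\text{and hence}\qquad
\sqrt{L/K}\,\|q^p\|\le\frac4{1+|m-p|_L}.
\]
The last bound sums over $p$ to $O(\ell)$.
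\end{proof}

\subsection{Spectral Initialization}
\begin{lemma}\label{L:init}
We have $\|v^0-v^\nat\|\le\rho$, $\ \max_m\|v^0-v^{0,m}\|\lesssim c_0\eta$ and $\|v^0-v^\nat\|_\diamond\le1$.
\end{lemma}
\begin{proof}
By Lemma \ref{L:design}(c) and \eqref{S}, $\|M_k-h_k^\nat x_k^{\nat\top}\|\lesssim c_0\rho/\sqrt s$. Lemma \ref{L:DK}, applied to each user, gives the first claim.

The singular vector equations $M_k\bar x_k^0=\frac12\|w_k^0\|^2h_k^0$ imply
\begin{equation}\label{U0}
U_m^0=2W(v^0)^{-1}\Sigma^{-1}\sum_jP_{mj}\bar V_j^0\,y_j,\qquad 2W(v^0)^{-1}=I+O(\rho).
\end{equation}
Put $R=\|V^0\|_{2,\infty}$. Then \eqref{kernel} and Lemma \ref{L:design}(a) give $\|U_m^0\|\lesssim\kappa\nu\ell^{3/2}R$. By \eqref{crude} and \eqref{S},
\[
\|g_m(v^0)\|\lesssim\kappa\nu\sqrt n\,\ell^2R\le\rho\ell^{3/2}R\le R/\sqrt\ell .
\]
Leaving out measurement $m$ changes $M_k$ by $y_mb_mc_{km}^\top/\sigma_k$, whose norm is $O(\kappa\nu\sqrt n\,\ell)=O(c_0)$. So Lemma \ref{L:DK} applies again. Summing squares over $k$ and using \eqref{S}, we get
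\begin{equation}\label{loo0}
\|v^0-v^{0,m}\|\lesssim\kappa|y_m|\,\|g_m(v^0)\|\lesssim\kappa\nu R\le c_0\eta\,\frac R{\sqrt{s\ell}} .
\end{equation}
Inserting this into \eqref{loo} gives $R\lesssim\sqrt{s\ell}+c_0\delta(1+R)$, and hence $R\lesssim\sqrt{s\ell}$. Now \eqref{loo0} is the second claim, and \eqref{loo} gives $\|V^0-V^\nat\|_{2,\infty}\le\delta$.

Finally, recall that $y_j=V_j^{\nat\top}\Sigma U_j^\nat$, and apply Lemma \ref{L:avg} to the sum in \eqref{U0} with $(V,V',Z)=(V^0,V^\nat,U^\nat\Sigma)$. This gives $U_m^0=U_m^\nat+O(c_0\nu)$, which completes the third claim.
\end{proof}

\subsection{Induction}
We prove that for all $t\ge0$,
\begin{equation}\label{I1}
d(v^t)\le(1-\alpha/4)^t\rho,\qquad\|v^t-v^\nat\|\le9\rho,\qquad v^t\in\cR,
\end{equation}
and that for $t\le T$, in addition,
\begin{equation}\label{I2}
\|v^t-v^\nat\|_\diamond\le1,\qquad\max_m\|v^t-v^{t,m}\|\le\eta .
\end{equation}
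Lemma \ref{L:init} covers $t=0$. Assume these statements up to time $t$. Lemma \ref{L:contr} gives the bound on $d(v^{t+1})$, and also
\begin{equation}\label{steps}
\|v^{\tau+1}-v^\tau\|\le2\alpha(1-\alpha/4)^\tau\rho\qquad(0\le\tau\le t).
\end{equation}
These bounds sum to at most $8\rho$, so $\|v^{t+1}-v^\nat\|\le9\rho$.

Suppose first that $t\ge T$. Then \eqref{steps} gives $\|v^{t+1}-v^T\|\le8(1-\alpha/4)^T\rho\le8\rho/L\le\eta$. By \eqref{crude} and by \eqref{I2} at time $T$, we get $v^{t+1}\in\cR$, as required.

Suppose now that $t<T$. It suffices to prove \eqref{I2} at time $t+1$.

\emph{Leave-one-out distance.} Fix $m$ and put $\Delta_\tau=\|v^\tau-v^{\tau,m}\|$. For $\tau\le t$, \eqref{I2} and \eqref{crude} show that $v^{\tau,m}\in\cR$. The leave-one-out step at this point differs from the step \eqref{F} only by the term $\alpha W^{-1}\Sigma^{-1}r_mg_m$. By \eqref{rows} and \eqref{S}, the norm of this term is at most a constant times
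\[
\alpha\cdot\kappa\nu\sqrt{s\ell}\cdot\nu\sqrt{n\ell}\le\alpha\cdot c_0\eta\cdot\rho\le\alpha c_0\eta/\ell .
\]
Lemma \ref{L:lin} and $\|I-\alpha H\|\le1$ therefore give
\[
\Delta_{\tau+1}\le(1+\alpha/\ell)\Delta_\tau+O(\alpha c_0\eta/\ell)\qquad(0\le\tau\le t).
\]
Since $\alpha T\le5\ell$ and $\Delta_0\lesssim c_0\eta$, we obtain $\Delta_{t+1}\le e^5(\Delta_0+O(c_0\eta))\le\eta$.

\emph{Messages.} Inequality \eqref{loo} now gives $\|V^{t+1}-V^\nat\|_{2,\infty}\lesssim c_0\delta$, so this norm is at most $\delta$.

\emph{Channels.} Multiplying the $h_k$-components of \eqref{F} by $b_m^*$ gives
\[
U_m^{t+1}=U_m^t-\alpha W(v^t)^{-1}\Sigma^{-1}\sum_jP_{mj}\bar V_j^t\big(V_j^{t\top}\Sigma U_j^t-V_j^{\nat\top}\Sigma U_j^\nat\big).
\]
Apply Lemma \ref{L:avg} to $(V^t,V^t,U^t\Sigma)$ and to $(V^t,V^\nat,U^\nat\Sigma)$. The sum equals $\Sigma(U_m^t-U_m^\nat)+O(c_0\nu/\kappa)$. The diagonal entries of $W(v^t)^{-1}$ lie in $[1/3,1]$, so
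\[
\|U_m^{t+1}-U_m^\nat\|\le(1-\alpha/3)\nu+O(\alpha c_0\nu)\le\nu .
\]
Together with $9\rho\le\delta$, these three bounds prove \eqref{I2} at time $t+1$, and the induction is complete.

By \eqref{I1} and Lemma \ref{L:contr}, $\dist(v^t,v^\nat)\le d(v^t)\le(1-\alpha/4)^t\rho$ for all $t\ge0$. Since $\rho\le1/\log^2L$, Theorem \ref{T:main} follows. \hfill$\blacksquare$

\end{document}
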